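# When Least Squares Estimates the Efficient Information: A Criterion for Sieves of Dimension $o(n)$ and a Sharp Threshold in a Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The observed information in a sieve model is the residual mean square from regressing the score for the parameter of interest on the nuisance scores. We determine when it estimates the efficient information. At the true parameter, it is consistent along every dense sieve of dimension $o(n)$ if and only if the efficient score is orthogonal to all square-integrable *limits in probability* of nuisance scores. Under a continuity condition, we also give a necessary and sufficient condition for consistent plug-in estimators taking $e^{o(n)}$ values. The interval-censored Cox model and the Poisson panel count model meet the criterion under boundedness and separation conditions. The normal random-effects model does not. With a mixing density on $[-1,1]$ and $q_n\to\infty$ equally spaced B-splines, the observed information for the mean, at a consistent plug-in, is consistent if $\limsup q_n/\log n<1.7955\ldots$, and it tends to zero if $\liminf q_n/\log n$ exceeds this constant. Yet the sieve maximum likelihood estimator is efficient when $q_n$ grows polynomially and the mixing density is positive and Lipschitz. A ridge penalty restores consistency in this model.

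*Key words and phrases.* convergence in probability, Cox model, efficient information, interval censoring, logarithmic potential, mixture model, observed information, panel count data, sieve, splines

## 1. Introduction

In parametric likelihood theory a standard error costs one matrix inversion. A sieve turns a semiparametric model into a parametric one whose dimension $q_n$ grows with the sample size $n$, and it is common practice to invert the same matrix. Ackerberg, Chen and Hahn (2012) show, for a class of two-step estimators, that calculations of this kind coincide numerically with semiparametric variance estimators.

Huang, Zhang and Hua (2008) explained the geometry of this practice. The efficient information is the residual variance of a projection onto the nuisance scores, and the observed information is the residual mean square of the corresponding regression. They pointed out that no general consistency proof was available for slowly converging nuisance parameters. They gave one under a Glivenko–Cantelli assumption on the squared residuals, and asked how the versions based on first and second derivatives compare. Apart from degenerate cases, that assumption requires a bound on the nuisance direction, since a direction can be multiplied by any constant. The regression that produces the observed information imposes no such bound.

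Other results also give sufficient conditions. Chen and Liao (2014) and Chen and Pouzo (2015) prove consistency of sieve variance estimators when empirical quadratic forms approximate their population counterparts uniformly over the sieve. Portier and Segers (2019) treat a residual mean square under a leverage condition that forces $q_n=o(n^{1/2})$. Lee, Stoltenberg and Mykland (2025) study convergence of the population informations of approximating models. Murphy and van der Vaart (1999, 2000) avoid the issue by differencing the profile likelihood. We know of no earlier condition on the model that is both necessary and sufficient.

In this paper we find such a condition. Efficiency theory closes the space of nuisance scores in $L_2$. A sample cannot see events of very small probability, and least squares in effect closes the same space *in probability*. The second closure yields a number $I_*$, at most the efficient information $I$. At the true parameter, every dense sieve of dimension $o(n)$ gives an estimate asymptotically between $I_*$ and $I$, and one additional basis function can drive it to $I_*$.

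The gap is not confined to contrived sieves. In the normal random-effects model with ordinary B-splines, both versions of the observed information collapse to zero once $q_n$ passes $1.7955\ldots\times\log n$. This includes polynomially growing sieves, for which we prove that the maximum likelihood estimator (MLE) is efficient. Thus efficiency of a sieve MLE does not imply consistency of its observed information, even when the log-likelihood is smooth and concave.

Several ideas are borrowed. Hiding mass on rare events goes back to Bahadur and Savage (1956); see also Donoho (1988). Truncation combined with Vapnik–Chervonenkis (VC) bounds is standard in regression (Györfi et al., 2002). We also use the biting argument of Brooks and Chacon (1980) and the small-ball argument of Mendelson (2015). The mixture analysis draws on variation diminution (Karlin, 1968), weighted potential theory (Saff and Totik, 1997), convexity of the mixture likelihood (van de Geer, 1997) and moment matching (Ghosal and van der Vaart, 2001).

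Section 2 gives the criterion, and Section 3 treats estimated parameters. Section 4 works out the examples, and Section 5 discusses the scope of the results. Longer proofs are in two appendices.

## 2. The Limits of the Least-Squares Approach

Let $X_1,\dots,X_n$ be independent with law $P=P_{\tau_0}$, where $\tau=(\theta,\phi)$, and let $\mathbb P_n$ be their empirical measure. Write $\dot l_1(\tau)$ for the score for $\theta$, and $\dot l_2(\tau)(h)$ for the score for $\phi$ in a direction $h$ from a linear space $\mathcal H$. We take $\theta$ to be scalar. For a vector, the results apply to each quadratic form of the information matrix.

A *sieve* is a nonrandom sequence of subspaces $\mathcal H_n\subset\mathcal H$ of finite dimensions $q_n$. We study

$$
\widehat I_n(\tau)=\min_{h\in\mathcal H_n}\mathbb P_n|Y_\tau-A_\tau h|^2. \tag{2.1}
$$

Here $Y_\tau$ and $A_\tau h$ are measurable functions of $x$ with values in a separable Hilbert space $\mathbb Y$, and $A_\tau$ is linear. This covers two estimators.

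* The *outer product version* has $\mathbb Y=\mathbb R$, $Y_\tau=\dot l_1(\tau)$ and $A_\tau=\dot l_2(\tau)$.
* If the log-likelihood of each observation is concave, minus its second derivative in the direction $(1,-h)$ can be written as $|Y_\tau-A_\tau h|^2$. This gives the *Hessian version*.

In each case (2.1) is the Schur complement of the nuisance block of the corresponding matrix.

We drop the subscript at $\tau_0$, and assume that $Y$ and all $Ah$ lie in $L_2(P;\mathbb Y)$, taken to be separable. The efficient information is

$$
I=\inf_{h\in\mathcal H}P|Y-Ah|^2 .
$$

For the Hessian version this uses the usual information identity.

Let $\mathcal S_2$ be the $L_2$ closure of $\{Ah:h\in\mathcal H\}$. The residual $Y^*$ of the projection of $Y$ on $\mathcal S_2$ is the efficient score in the outer product version. Now define

$$
\mathcal S_0=\{f\in L_2:\ Ah_k\to f\text{ in }P\text{-probability for some }h_k\in\mathcal H\},
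\qquad I_*=\min_{f\in\mathcal S_0}P|Y-f|^2 .
$$

The space $\mathcal S_0$ is closed in $L_2$ and contains $\mathcal S_2$, so $I_*\le I$. Call a sieve *dense* if for each $h\in\mathcal H$ there are $h_n\in\mathcal H_n$ with $Ah_n\to Ah$ in $L_2$. Dense sieves of dimension $o(n)$ exist by separability.

**THEOREM 2.1.**

*(i) For every dense sieve with $q_n=o(n)$,*
$$I_*-o_p(1)\le \widehat I_n(\tau_0)\le I+o_p(1).$$

*(ii) Every sieve with $q_n=o(n)$ can be enlarged by one nonrandom function, depending on $n$ and $P$, so that $\widehat I_n(\tau_0)\to_p I_*$.*

*(iii) Consequently, $\widehat I_n(\tau_0)\to_p I$ for all dense sieves with $q_n=o(n)$ if and only if $Y^*\perp\mathcal S_0$.*

The theorem needs no smoothness, no eigenvalue or leverage condition, and no least favorable direction. The failure in (ii) is not overfitting. The offending direction is nonrandom, so it fits an independent validation sample of size $n$ equally well.

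The proof rests on the following proposition. Its second part also allows the truncation level to grow with $n$, which we use in Section 4.3.

**PROPOSITION 2.1.** *(a) $I_*=\sup_{M>0}\inf_{h\in\mathcal H}P(|Y-Ah|^2\wedge M)$.*

*(b) Fix $\tau$ and $t>0$, suppose $1\le q_n\le n$, and put $r_h=|Y_\tau-A_\tau h|$. With probability at least $1-e^{-t}$, for all $h\in\mathcal H_n$ and all $M>0$,*

$$
\{P(r_h^2\wedge M)\}^{1/2}\le\{\mathbb P_n(r_h^2\wedge M)\}^{1/2}+C\Big\{\frac{M\,[q_n\log(en/q_n)+t]}{n}\Big\}^{1/2}, \tag{2.2}
$$

*where $C$ is an absolute constant.*

Both results are proved in Appendix A.

## 3. Observed Information at an Estimated Parameter

Replacing $\tau_0$ by an estimator can do further harm, because the nuisance scores move with $\tau$. Let $d$ be a metric on the parameter space and put

$$
I_{**}=\sup_{M,\delta>0}\ \inf_{d(\tau,\tau_0)\le\delta,\ h\in\mathcal H}P(|Y_\tau-A_\tau h|^2\wedge M)\ \le I_* .
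$$

Call a sieve *regular* if for each $h\in\mathcal H$ there are $h_n\in\mathcal H_n$ such that, for every $\delta_n\downarrow0$,

$$
P\sup_{d(\tau,\tau_0)\le\delta_n}|(Y_\tau-A_\tau h_n)-(Y-Ah)|^2\to0,
$$

with outer expectation if necessary. Call $\hat\tau_n$ *finitely coded* if it takes values in a nonrandom set of cardinality $e^{o(n)}$. A sieve MLE stored with $b_n$ bits per coefficient is finitely coded when $q_nb_n=o(n)$.

**THEOREM 3.1.** *Suppose that a regular sieve of dimension $o(n)$ exists. For every such sieve and every finitely coded consistent estimator,*

$$
I_{**}-o_p(1)\le\widehat I_n(\hat\tau_n)\le I+o_p(1).
$$

*For some such sieve and estimator the limit is $I_{**}$. Hence all these observed informations are consistent if and only if $I_{**}=I$.*

For an important class of models no coding is needed. Suppose $X$ contains a vector $T=(T_1,\dots,T_K)$ of examination times in $[a,b]$, where $K$ is random and bounded. Let $\mathcal H=C[a,b]$, and suppose that

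$$
A_\tau h=B_\tau\,h(T),\qquad h(T)=(h(T_1),\dots,h(T_K))',
$$

for a linear map $B_\tau(x):\mathbb R^K\to\mathbb Y$. We use three conditions.

(C1) For constants $c,C>0$, almost surely, $E(|Bv|^2\mid T)\ge c|v|^2$ for all $v\in\mathbb R^K$, and $E(\|B\|^4\mid T)\le C$.

(C2) $\mathbb P_n(|Y_{\hat\tau_n}-Y|^2+\|B_{\hat\tau_n}-B\|^2)\to_p0$.

(C3) $q_n=o(n)$, and each $h\in\mathcal H$ is a uniform limit of functions $h_n\in\mathcal H_n$.

**THEOREM 3.2.** *Under (C1), $\mathcal S_0=\mathcal S_2$. Under (C1)–(C3), $\widehat I_n(\hat\tau_n)\to_p I$.*

When $I_*<I$, the remedy is to control the size of $h$. Let $\mathcal H$ carry a separable Hilbert norm for which each $A_\tau(x)$ is a bounded operator, and use the standard ridge modification

$$
\widehat I_n^{\,R}=\min_{h\in\mathcal H_n}\big\{\mathbb P_n|Y_{\hat\tau_n}-A_{\hat\tau_n}h|^2+\lambda_n\|h\|^2\big\}.
$$

**PROPOSITION 3.1.** *Let $\lambda_n\to0$, $n\lambda_n\to\infty$ and $P(|Y^*|^2\|A\|^2)<\infty$. Assume the following.*

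*(a) $\mathbb P_n|Y_{\hat\tau_n}-Y|^2\to_p0$, and for each $h\in\mathcal H$ there is a bounded sequence $h_n\in\mathcal H_n$ with $\mathbb P_n|A_{\hat\tau_n}h_n-Ah|^2\to_p0$.*

*(b) There is a real function $\hat w$, which may depend on the data or may be $1$, with $\mathbb P_n(\hat w-1)^2|Y^*|^2\to_p0$ and $\mathbb P_n\|\hat wA_{\hat\tau_n}-A\|^2=o_p(\lambda_n)$.*

*Then $\widehat I_n^{\,R}\to_p I$, with no restriction on $q_n$.*

## 4. Examples

### 4.1. Panel Count Data and Interval-Censored Data

Consider the Poisson proportional mean model (Wellner and Zhang, 2007) and the interval-censored Cox model. In both, $\Lambda(t\mid Z)=\exp\{\theta Z+\phi(t)\}$. Assume that $Z$ is bounded and that $\phi_0$ is continuous and strictly increasing on $[a,b]$. Assume also that the examinations are noninformative, bounded in number, and separated by a fixed positive gap. The joint law of $(Z,T)$ is otherwise arbitrary.

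**COROLLARY 4.1.** *In either model, let $\hat\theta_n\to_p\theta_0$ and $\sup_{[a,b]}|\hat\phi_n-\phi_0|\to_p0$. Then both versions of the observed information are consistent for every sieve satisfying (C3).*

*Proof.* The log-likelihood of one subject is a smooth function of $(\theta,v)$, where $v=\phi(T)$. It is concave. For interval censoring this follows from log-concavity of the extreme value density (Pratt, 1981). For panel counts it follows from concavity of $\log(e^{v_j}-e^{v_{j-1}})$ and $-e^{\theta Z+v_K}$.

Take $(Y_\tau,B_\tau)$ to be either the gradient or the symmetric square root of minus the Hessian. In both cases $E(B'B\mid Z,T)$ is the Fisher information for $v$ in a multinomial or independent Poisson family. It is nonsingular, and uniformly so, because $\phi_0(T)$ stays in a compact set of strictly increasing vectors. Near this set, $(Y_\tau,B_\tau)$ is continuous in $(\theta,v,Z)$ and is bounded by a constant times one plus the total count. This gives (C1) and (C2). ∎

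The order $o(n)$ cannot be improved. Take the outer product version for current status data, with atomless examination times and $I>0$. Divide $[a,b]$ into $n$ intervals of probability $1/n$. Fix $\gamma\in(0,1)$ and select the $\lfloor\gamma n\rfloor$ intervals that contribute most to $P|Y^*|^2$. For each, add to a dense sieve a continuous function that is positive on its interior and zero elsewhere. An observation alone in a selected interval can then be fitted exactly without changing the other residuals. Hence $\limsup E\widehat I_n(\tau_0)\le(1-\gamma/e)I$. Since $\widehat I_n(\tau_0)\le\mathbb P_nY^2$ is uniformly integrable, it is inconsistent.

### 4.2. Cox Model for Right-Censored Data

Let $T\in(0,1]$ be the follow-up time, with $P(T=1)>0$, and let $\Delta$ be the failure indicator. Assume conditionally independent censoring and a bounded nonconstant covariate $Z$. Let $\phi$ be a continuous log baseline hazard, and let $\mathcal H=C[0,1]$.

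**PROPOSITION 4.1.** *The Hessian version has $I_*=I$. If $\theta_0\ne0$, the outer product version has $I_*<I$.*

*Proof.* For the Hessian version, $\mathbb Y=L_2(\Lambda_0)$ and $Ah=e^{\theta_0Z/2}1_{[0,T]}h$. If $Ah_k$ converges in probability, the event $T=1$ shows that $h_k$ is Cauchy in $L_2(\Lambda_0)$. So $Ah_k$ converges in $L_2(P;\mathbb Y)$, and $\mathcal S_0=\mathcal S_2$.

For the outer product version, $Ah=\Delta h(T)-e^{\theta_0Z}\int_0^Th\,d\Lambda_0$. Fix $t\in(0,1)$, and let $h_k\ge0$ be supported on $[t,t+1/k]$ with $\int h_k\,d\Lambda_0=1$. Then $-Ah_k\to f_t=e^{\theta_0Z}1\{T>t\}$ almost surely, so $f_t\in\mathcal S_0$.

The efficient score is the martingale integral of $Z-\bar z(s)$, where $\bar z(s)$ is the $e^{\theta_0Z}$-weighted mean of $Z$ among those at risk. Therefore

$$
P(Y^*f_t)=-\int_0^tE\big[e^{2\theta_0Z}1\{T>t\}\{Z-\bar z(s)\}\big]\,d\Lambda_0(s).
$$

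After division by $\Lambda_0(t)$, this tends to $-E[e^{2\theta_0Z}\{Z-\bar z(0)\}]$ as $t\downarrow0$. The limit is nonzero because $\theta\mapsto E(Ze^{\theta Z})/Ee^{\theta Z}$ is strictly increasing. ∎

So the two versions can differ in the limit, even at the true parameter of a correctly specified model.

### 4.3. Normal Random-Effects Model

Let $X=U+\varepsilon$, where $\varepsilon$ is standard normal and independent of $U$. Suppose $U$ has a continuous positive density $g_0$ on $[-1,1]$. The parameter of interest is $\theta=EU$. With $\omega$ the standard normal density, write

$$
p_s(x)=\int_{-1}^1\omega(x-u)s(u)\,du,\qquad p_0=p_{g_0},\qquad \hat p=p_{\hat g}.
$$

Parametrize the mixing density as $g(u)=\phi(u)+\frac32\theta u$, where $\int\phi=1$ and $\int u\phi=0$. The efficient information is $I=1/\sigma^2$, where $\sigma^2=\operatorname{var}X$.

Let $S_q$ be the $q$-dimensional space of splines on $[-1,1]$ with a fixed order of at least two and equally spaced knots. The density $p_g$ is affine in the parameters, so the outer product and Hessian versions coincide. At a fitted mixing density $\hat g$, both equal

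$$
\widehat I_n=\min\Big\{\mathbb P_n(p_s/\hat p)^2:\ s\in S_{q_n},\ \int s=0,\ \int us=1\Big\}. \tag{4.1}
$$

The sieve MLE maximizes $\mathbb P_n\log p_g$ over densities in $S_{q_n}$ with nonnegative B-spline coefficients.

**THEOREM 4.1.** *Let $c_*=1.7955\ldots$ be the root of $2c\{\log(2c)-1\}=1$.*

*(i) Suppose $q_n\to\infty$, $\limsup q_n/\log n<c_*$, and $\hat g$ converges weakly to $g_0$ in probability. Then $\widehat I_n\to_p1/\sigma^2$.*

*(ii) Suppose $\liminf q_n/\log n>c_*$. Then $\widehat I_n=O_p(n^{-\eta})$ for some $\eta>0$. This holds for every choice of $\hat g$, including $g_0$.*

*(iii) Suppose $g_0$ is Lipschitz and $q_n\ge n^\nu$ for some $\nu>0$. Then the sieve MLE $\hat g$ converges weakly to $g_0$ in probability, and $\hat\theta_n=\bar X_n+O_p(n^{-1+\epsilon})$ for every $\epsilon>0$. In particular $\hat\theta_n$ is efficient.*

The proof is in Appendix B. Under the conditions of (iii), the estimator is as good as possible, but its Wald interval is too long by a power of $n$. The reason is that the sieve contains a direction that changes the mean of $X$ almost entirely through values beyond the range of the sample. Part (ii) and Theorem 2.1 show that $I_*=0$.

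Proposition 3.1 repairs the interval. Use the $L_2[-1,1]$ norm and $\hat w=\hat p/p_0$, so that $\hat wA_{\hat\tau_n}=A$ exactly. The functions $\hat w$, $|Y_\tau|$ and $\|A_\tau\|$ are all bounded by $Ce^{2|x|}$. The conditions therefore hold for every $q_n\to\infty$ and every weakly consistent $\hat g$, for instance with $\lambda_n=n^{-1/2}$.

### 4.4. Panel Counts with a Frailty

The limit can also be positive and wrong. Given a covariate path $Z=(Z_1,\dots,Z_J)$ and a frailty $U$, let $N_1,\dots,N_J$ be independent Poisson counts with means $Ue^{\theta Z_j}$. Let $U$ be independent of $Z$, with a continuous positive density $g$ on $[a,b]\subset(0,\infty)$. The nuisance directions are the splines $h\in S_{q_n}$, now on $[a,b]$, with $\int h=0$.

Assume that $Z$ has finitely many possible values and that the exposures $\rho(z,\theta_0)$ are distinct, where $\rho(z,\theta)=\sum_je^{\theta z_j}$. Let $I_c$ be the information in the conditional likelihood given $Z$ and $N=\sum_jN_j$. This is the fixed-effects likelihood of Hausman, Hall and Griliches (1984).

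**PROPOSITION 4.2.** *Suppose $q_n\ge\log n$ and $\hat\theta_n\to_p\theta_0$. For any fitted frailty density, the outer product version converges in probability to $I_c$. Moreover $I_c<I$ whenever $\partial_\theta\log\rho(z,\theta_0)$ is not constant in $z$.*

Thus the random-effects analysis reports the standard error of the fixed-effects analysis. In a two-arm trial with $J=1$ and $\theta_0\neq0$, the limiting information for the treatment effect is zero.

## 5. Conclusion and Discussion

Whether a sieve may be treated as a parametric model for information estimation depends on how its scores behave on rare events. When small scores force a small nuisance direction, as under (C1), all approximating sieves of dimension $o(n)$ are valid. When large changes can be hidden outside the sample, as in the normal mixture, a logarithmic number of basis functions may already be too many.

The results concern correctly specified models and nonrandom sieves. An information matrix restricted to the positive coefficients of a constrained MLE uses a random sieve and is not covered. Theorem 4.1 leaves the boundary case $q_n/\log n\to c_*$ undecided. We have proved efficiency of the sieve MLE only in Theorem 4.1(iii). In the other examples, asymptotic normality must be established separately before the information is used in a Wald interval.

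## 6. Appendix A: Proofs of the General Results and Proposition 4.2

Throughout, $C$ denotes a constant that may change between occurrences.

**Proof of Proposition 2.1.** (a) Call the supremum $J$. If $Ah_k\to f$ in probability, then
$$P(|Y-Ah_k|^2\wedge M)\to P(|Y-f|^2\wedge M)\le P|Y-f|^2 .$$
Hence $J\le I_*$.

Conversely, choose residuals $r_k=Y-Ah_k$ with $P(|r_k|^2\wedge2^k)\le J+1/k$. The sets $D_k=\{|r_k|^2>2^k\}$ have probability at most $(J+1)2^{-k}$. The functions $\tilde r_k=r_k1_{D_k^c}$ satisfy $P|\tilde r_k|^2\le J+1/k$, so a subsequence converges weakly to some $r$ with $P|r|^2\le J$.

By Mazur's lemma, there are convex combinations of $\{\tilde r_j:j\ge k\}$ that converge to $r$ in $L_2$ as $k\to\infty$. The same combinations of the $r_j$ have the form $Y-Ah$, and they differ from the former only on $\bigcup_{j\ge k}D_j$. They therefore converge to $r$ in probability. Thus $Y-r\in\mathcal S_0$ and $I_*\le J$.

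(b) We use two published bounds. First, $N\ge v$ polynomials of degree at most two in $v$ real variables have at most $(16eN/v)^v$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995). Second, a class of sets with shatter coefficient $S(\cdot)$ satisfies

$$
\Pr\{PD-\mathbb P_nD>u\sqrt{PD}\ \text{ for some }D\}\le4S(2n)e^{-nu^2/4}
$$

(Anthony and Shawe-Taylor, 1993).

For fixed $x$, the function $r_h^2(x)-s$ is a polynomial of degree at most two in $s$ and the coefficients of $h$. Hence, with probability at least $1-e^{-t}$ and with $u^2=C[q_n\log(en/q_n)+t]/n$,

$$
P(r_h^2>s)\le\mathbb P_n(r_h^2>s)+u\{P(r_h^2>s)\}^{1/2}\qquad\text{for all }h,s.
$$

Integrating over $0<s<M$ and applying the Cauchy–Schwarz inequality gives

$$
P(r_h^2\wedge M)\le\mathbb P_n(r_h^2\wedge M)+u\{M\,P(r_h^2\wedge M)\}^{1/2}.
$$

Solving this quadratic inequality proves (2.2). ∎

**Proof of Theorems 2.1 and 3.1.** If the parameter space is $\{\tau_0\}$, then regular means dense, and $I_{**}=I_*$ by Proposition 2.1(a). Also, $I_*=I$ exactly when the projections of $Y$ on $\mathcal S_2$ and $\mathcal S_0$ coincide, that is, when $Y^*\perp\mathcal S_0$. So the following argument proves both theorems.

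*Upper bound.* For fixed $h$, regularity, Markov's inequality and the law of large numbers give
$$\mathbb P_n|Y_{\hat\tau_n}-A_{\hat\tau_n}h_n|^2\to_pP|Y-Ah|^2 .$$
Take the infimum over $h$.

*Lower bound.* Let $\hat\tau_n$ take values in a set $\mathcal T_n$. Apply (2.2) at each point of $\mathcal T_n$, with $t=\log|\mathcal T_n|+\sqrt n=o(n)$. For fixed $M$ and $\delta$, with probability tending to one,

$$
\widehat I_n(\hat\tau_n)^{1/2}\ge\inf_{d(\tau,\tau_0)\le\delta,\,h}\{P(|Y_\tau-A_\tau h|^2\wedge M)\}^{1/2}-o(1).
$$

Take the supremum over $M$ and $\delta$. This step does not use regularity.

*Attainment.* Choose $\tau_n$ with $d(\tau_n,\tau_0)\le1/n$, and $h_n\in\mathcal H$, such that $r_n=|Y_{\tau_n}-A_{\tau_n}h_n|$ satisfies $P(r_n^2\wedge n^2)\le I_{**}+1/n$. Add $h_n$ to the sieve and set $\hat\tau_n=\tau_n$. The probability that some $r_n(X_i)$ exceeds $n$ is $O(1/n)$. Thus, with probability tending to one,

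$$
\widehat I_n(\tau_n)\le W_n:=\mathbb P_n(r_n^2\wedge n^2).
$$

The lower bound gives $E(I_{**}-W_n)^+\to0$. Since $EW_n\le I_{**}+1/n$, it follows that $W_n\to I_{**}$ in $L_1$. Hence $\widehat I_n(\tau_n)\to_pI_{**}$. ∎

**Proof of Theorem 3.2.** By (C1) and the Paley–Zygmund inequality, there is $\kappa>0$ such that

$$
P(|Bv|\ge\kappa|v|\mid T)\ge\kappa\qquad\text{for all }v. \tag{A.1}
$$

Suppose $Ah_k\to f\in L_2$ in probability. Applying (A.1) with $v=h_k(T)-h_l(T)$ shows that $h_k(T)$ is Cauchy in probability. So $h_k$ converges in measure, for $\mu=E\sum_j\delta_{T_j}$, to some $h$, and $f=Bh(T)$. By (C1), $c\int h^2d\mu\le P|f|^2<\infty$. Approximating $h$ in $L_2(\mu)$ by continuous functions shows that $f\in\mathcal S_2$. Hence $\mathcal S_0=\mathcal S_2$.

Write $\hat Y,\hat B$ for the values at $\hat\tau_n$. The bound $\widehat I_n(\hat\tau_n)\le I+o_p(1)$ follows from (C2) and (C3) as in the preceding proof.

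For the lower bound, let $\hat h$ minimize (2.1). Being a projection, the fit satisfies $\mathbb P_n|\hat B\hat h(T)|^2\le\mathbb P_n|\hat Y|^2=O_p(1)$. For $t>0$ put

$$
D_h=\{|h(T)|\ge t\},\qquad D_h'=D_h\cap\{|Bh(T)|\ge\kappa|h(T)|\}.
$$

These sets are defined by at most two quadratic inequalities in $q_n$ variables, so their log shatter coefficients are $o(n)$. By the VC theorem, their empirical and true probabilities are uniformly close over $h\in\mathcal H_n$. By (A.1), $PD_h'\ge\kappa PD_h$. On $D_h'\cap\{\|\hat B-B\|\le\kappa/2\}$ we have $|\hat Bh(T)|\ge\kappa t/2$. Together with (C2), these facts give

$$
\mathbb P_nD_{\hat h}\le4\kappa^{-3}t^{-2}\,\mathbb P_n|\hat Y|^2+o_p(1).
$$

Off $D_{\hat h}$, the residuals $\hat Y-\hat B\hat h(T)$ and $Y-B\hat h(T)$ differ by at most $|\hat Y-Y|+t\|\hat B-B\|$. The function $|\cdot|^2\wedge M$ is bounded and Lipschitz, so

$$
\mathbb P_n(|Y-A\hat h|^2\wedge M)\le\widehat I_n(\hat\tau_n)+M\,\mathbb P_nD_{\hat h}+o_p(1).
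$$

Apply (2.2) at $\tau_0$ to the left side. Then let $t\to\infty$ and $M\to\infty$ in turn. Proposition 2.1(a) gives $\widehat I_n(\hat\tau_n)\ge I_*-o_p(1)$, and $I_*=I$. ∎

**Proof of Proposition 3.1.** The upper bound follows from (a) and $\lambda_n\to0$.

For the lower bound, use $|v|^2\ge2\langle\hat wY^*,v\rangle-|\hat wY^*|^2$ and $P\langle Y^*,Y\rangle=P|Y^*|^2=I$. Uniformly in $h$,

$$
\mathbb P_n|Y_{\hat\tau_n}-A_{\hat\tau_n}h|^2\ge I-o_p(1)-2b_n\|h\|,
$$

where, with $A'$ the adjoint of $A$,

$$
b_n=\|\mathbb P_nA'Y^*\|+\{\mathbb P_n|Y^*|^2\ \mathbb P_n\|\hat wA_{\hat\tau_n}-A\|^2\}^{1/2}.
$$

The random element $A'Y^*$ has mean zero and a finite second moment. Thus $b_n=O_p(n^{-1/2})+o_p(\lambda_n^{1/2})$. Finally, $\lambda_n\|h\|^2-2b_n\|h\|\ge-b_n^2/\lambda_n=o_p(1)$. ∎

**Proof of Proposition 4.2.** Let $l_c$ be the conditional score at $\theta_0$. At any parameter value, the score for $\theta$ equals $l_c$ plus a function of $(Z,N)$. The nuisance scores are

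$$
\int u^Ne^{-\rho(Z,\theta)u}h(u)\,du\Big/\int u^Ne^{-\rho(Z,\theta)u}g(u)\,du .
$$

With probability tending to one, all total counts are at most $m=\lceil2\log n/\log\log n\rceil$ and the fitted exposures are distinct. Consider the function $1$ and the functions $u^ke^{-\rho(z,\hat\theta_n)u}$ for $0\le k\le m$. Their number $D$ is $O(m)$, so $D\le q_n$ for large $n$. A nonzero combination of them has at most $D-1$ real zeros, counted with multiplicity.

A nonzero spline in the span of $D$ B-splines has at most $D-1$ sign changes (Schumaker, 1981, Theorem 4.76). Choose a combination of the $D$ functions with zeros at these sign changes, and with its remaining zeros outside $[a,b]$. Its integral against the spline is nonzero. So the map from this spline span to the $D$ integrals is injective, hence onto.

It follows that, on the sample, the nuisance scores range over all functions of $(Z,N)$. The observed information is therefore the within-cell mean square of $l_c$, the cells being the values of $(Z,N)$. There are $O(m)$ cells, and in each of them $l_c$ has conditional mean zero and variance $O(m)$. The observed information thus equals $\mathbb P_nl_c^2-O_p(m^2/n)$, which converges to $I_c$.

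For the last claim, take two covariate paths $z,z'$ and put

$$
\psi=N\Big\{\frac{1(Z=z)}{P(Z=z)\rho(z,\theta_0)}-\frac{1(Z=z')}{P(Z=z')\rho(z',\theta_0)}\Big\}.
$$

Since $E(\psi\mid U)=0$, the function $\psi$ is orthogonal to the nuisance scores. The score $l_c$ is orthogonal to them and to $\psi$. Hence $I\ge I_c+(P\psi\dot l_1)^2/P\psi^2$. Finally,
$$P\psi\dot l_1=EU\cdot\partial_\theta\log\{\rho(z,\theta)/\rho(z',\theta)\}\big|_{\theta=\theta_0},$$
which is nonzero for a suitable pair. ∎

## 7. Appendix B: The Normal Random-Effects Model

Every mixture $p$ with mixing distribution on $[-1,1]$ satisfies

$$
e^{-|x|-1/2}\le p(x)/\omega(x)\le e^{|x|}. \tag{B.1}
$$

We first confirm the value of $I$. If $f\in L_2(P)$ is orthogonal to $p_s/p_0$ for every continuous $s$, then $\int f(x)\omega(x-u)\,dx=0$ on $[-1,1]$. By completeness of the normal family, $f=0$. So these ratios are dense in $L_2(P)$. For $f=p_s/p_0$, the constraints in (4.1) read $Pf=0$ and $P(Xf)=1$. The minimum of $Pf^2$ under them is $1/\sigma^2$, attained at $Y^*=(X-\theta_0)/\sigma^2$.

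The first lemma shows that a spline sieve behaves like a space of polynomials.

**LEMMA B.1.** *Let $S$ be a space of continuous splines on $[-1,1]$ with dimension $q$ and arbitrary knots. Let $Q$ be a nonzero real polynomial of degree $m<q$ with only real roots. There are $s\in S$ and a probability measure $W$ on $[-1,1]$ such that*

$$
p_s(x)=Q(x)\,\omega(x)\int e^{xu}\,dW(u).
$$

*Proof.* We have $p_s(x)/\omega(x)=\int e^{xu}w(u)\,du$, where $w(u)=e^{-u^2/2}s(u)$. Choose a nonzero $s$ in the span of $m+1$ B-splines so that this transform vanishes at the roots of $Q$, with multiplicity. Then $w$ has at most $m$ sign changes.

For a root $t$, put $\tilde w(u)=-e^{-tu}\int_{-1}^ue^{tv}w(v)\,dv$. This function is nonzero and vanishes at $\pm1$. By Rolle's theorem it has fewer sign changes than $w$. Integration by parts gives $\int e^{xu}w=(x-t)\int e^{xu}\tilde w$. After $m$ such steps we reach a nonzero function of constant sign. Rescaling $s$ completes the proof. ∎

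For $c>1/2$, let $\nu_c$ be the probability measure on $[0,\pi]$ with density $\{1-\cos(2t)/(2c)\}/\pi$. Put $d_c=c\log2+1/4$ and

$$
V_c(v)=c\int\log|v-\cos t|\,d\nu_c(t)+d_c .
$$

For $|v|\ge1$, write $|v|=(z+z^{-1})/2$ with $z\ge1$. We use the expansions

$$
\log\big||v|-\cos t\big|=\log\frac z2-2\sum_{k\ge1}\frac{\cos kt}{kz^k},\qquad
\log|\cos s-\cos t|=-\log2-2\sum_{k\ge1}\frac{\cos ks\cos kt}{k}.
$$

They give

$$
V_c(v)=\frac{v^2}2\quad(|v|\le1),\qquad V_c(v)=c\log z+\frac{1+z^{-2}}4\quad(|v|\ge1).
$$

For $|v|\ge1$, therefore, $V_c(v)-v^2=c\log z-(z^2+1)/4$. The maximum is at $z^2=2c$, so

$$
\Psi(c):=\max_{|v|\ge1}\{V_c(v)-v^2\}=\frac{2c\{\log(2c)-1\}-1}{4}. \tag{B.2}
$$

This is negative for $1/2<c<c_*$ and positive for $c>c_*$.

Divide $[0,\pi]$ into $m$ consecutive arcs of $\nu_c$-measure $1/m$. Call nodes $v_j=\cos t_j$ *admissible* if each $t_j$ lies in the middle third, by $\nu_c$-measure, of the $j$th arc.

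**LEMMA B.2.** *As $m\to\infty$, uniformly over admissible nodes, indices $j$ and real $v$,*

$$
\frac cm\sum_{i\ne j}\log|v-v_i|+d_c\le V_c(v)+o(1),
$$

*with equality up to $o(1)$ at $v=v_j$. The same upper bound holds for the sum over all $i$. For that sum, the left side converges to $V_c(v)$ locally uniformly on $|v|>1$.*

*Proof.* For $0<\delta<1$, the kernel $\log(|v-\cos t|\vee\delta)$ is $1/\delta$-Lipschitz in $t$. Its average over the nodes is therefore within $C/(\delta m)$ of its $\nu_c$-integral. Dropping one term raises the normalized sum by at most $|\log\delta|/m$.

Since $|\cos s-\cos t|\ge2(s-t)^2/\pi^2$ on $[0,\pi]$, the truncation changes the integral by at most $C\sqrt\delta$, uniformly in $v$. Letting $m\to\infty$ and then $\delta\to0$ proves the upper bounds. It also proves the convergence for $|v|>1$, where the truncation is eventually inactive.

Admissible nodes satisfy $|v_i-v_j|\ge(i-j)^2/(Cm^2)$. Hence

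$$
\frac1m\sum_{i\ne j}\log^+\frac{\delta}{|v_i-v_j|}\le2\int_0^\infty\log^+\frac{C\delta}{y^2}\,dy\le C\sqrt\delta .
$$

This gives the lower bound at $v_j$. ∎

**Proof of Theorem 4.1(ii).** Choose $c$ with $c_*<c<\liminf q_n/\log n$. Put $R=\sqrt{2\log n}+1$ and $L=R^2/2$, so that $L\sim\log n$. With probability tending to one, all $|X_i|\le R$.

Let $m$ be the largest even integer not exceeding $cL$. Take the nodes at the $\nu_c$-midpoints of the arcs, and put

$$
Q(x)=e^{md_c/c}\prod_{j=1}^m(x/R-v_j).
$$

This polynomial is even, and it is positive for $|x|>R$. By Lemma B.2,

$$
Q(x)^2\omega(x)\le e^{o(L)}\qquad(|x|\le R). \tag{B.3}
$$

Apply Lemma B.1 to $xQ(x)$, and let $s$ be the odd part of the resulting spline. The knots are symmetric, so $s\in S_{q_n}$. Moreover $\int s=0$ and

$$
p_s(x)=xQ(x)\omega(x)H(x),\qquad 1\le H(x)=\int\cosh(xu)\,dW(u)\le e^{|x|}.
$$

Put $a_n=\int us=\int x^2Q\omega H\,dx$. By (B.3), the range $|x|\le R$ contributes at most $e^{o(L)}$ in absolute value. Outside this range the integrand is positive. Put $x=Rv$ and integrate over a small neighborhood of the maximizer in (B.2). Lemma B.2 then gives $a_n\ge e^{L\Psi(c)-o(L)}$.

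The spline $s/a_n$ is feasible in (4.1). By (B.1), whatever $\hat g$ is, $(p_s/\hat p)^2\le e^{o(L)}Q^2$ on $[-R,R]$. By (B.1) and (B.3), $P[Q^21\{|X|\le R\}]\le e^{o(L)}$. Markov's inequality now yields $\widehat I_n=O_p(n^{-\eta})$ for every $\eta<2\Psi(c)$. ∎

**Proof of Theorem 4.1(i).** *Upper bound.* A continuous $s$ satisfying the constraints is a uniform limit of splines $s_n\in S_{q_n}$ satisfying them, since any error in the constraints can be corrected by a linear function. The ratios $p_{s_n}/\hat p$ are bounded by $Ce^{2|x|}$. They converge to $p_s/p_0$ locally uniformly, in probability. Hence $\widehat I_n\le I+o_p(1)$.

*Reduction of the lower bound.* Choose $c\in(1/2,c_*)$ and $\beta<\beta'<1$ with $c\beta>\limsup q_n/\log n$. Now put

$$
L=\beta\log n,\qquad R=\sqrt{2L},\qquad m=\lfloor cL\rfloor,\qquad M=n^{\beta'} .
$$

Insert knots to embed $S_{q_n}$ in a spline space $S$ of dimension $m$.

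Fix $\ell>1$. Let $w(x)=1-1/\ell$ for $|x|\le\ell$, and $w(x)=e^{-4|x|-1}$ otherwise. By (B.1) and consistency, $(p_0/\hat p)^2\ge w$ everywhere, with probability tending to one. Define

$$
J(s)=P\{w\,(p_s/p_0)^2\wedge M\}.
$$

Apply (2.2) to the weighted scores with $t=\log n$. Its last term tends to zero, because $M\log^2n/n\to0$. So the minimizer $\hat s$ in (4.1) satisfies $J(\hat s)\le\widehat I_n+o_p(1)$.

We claim that, uniformly over $s\in S$ with $\int s=0$, $\int us=1$ and $J(s)\le I+1$,

$$
1\le J(s)^{1/2}\Big\{\int(x-\theta_0)^2\,\frac{p_0}{w}\,dx\Big\}^{1/2}+o(1). \tag{B.4}
$$

The integral tends to $\sigma^2$ as $\ell\to\infty$. Thus (B.4) gives $\widehat I_n\ge1/\sigma^2-o_p(1)$, as required.

*Proof of (B.4).* Write $F=p_s/\omega$. On $[-R,R]$, the functions $w$ and $p_0/\omega$ lie between $e^{-o(L)}$ and $e^{o(L)}$.

Under $t\mapsto R\cos t$, the middle third of each arc maps to an interval of length at least $R/(Cm^2)$. Since $J(s)\le I+1$, the $j$th interval contains a point $x_j=Rv_j$ at which

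$$
\{w(p_s/p_0)^2\wedge M\}\,p_0\le e^{o(L)}.
$$

Here $p_0\ge e^{-L-o(L)}$ and $M=e^{L\beta'/\beta}$, so the truncation is inactive at $x_j$. Therefore

$$
|F(x_j)|\le\exp\{LV_c(v_j)+o(L)\}.
$$

Apply Lemma B.1 to the $m$ Lagrange polynomials for $x_1,\dots,x_m$. After normalization, we obtain $m$ splines whose transforms $F_j$ satisfy $F_j(x_i)=\delta_{ij}$ and

$$
|F_j(x)|\le e^{|x-x_j|}\prod_{i\ne j}\frac{|x-x_i|}{|x_j-x_i|}.
$$

These splines are linearly independent, so they form a basis of $S$, and $F=\sum_jF(x_j)F_j$. Lemma B.2 gives, for all real $v$,

$$
|F(Rv)|\le\exp\{LV_c(v)+R|v|+o(L)\}. \tag{B.5}
$$

For $|v|\le1$, (B.5) shows that $w(p_s/p_0)^2\le e^{L+o(L)}<M$. So the truncation is inactive on all of $[-R,R]$.

For $|v|>1$, we have $V_c(v)-v^2\le\Psi(c)<0$, and also $V_c(v)-v^2\le-v^2/2$ for large $|v|$. Hence (B.5) gives

$$
\int_{|x|>R}|x-\theta_0|\,|p_s(x)|\,dx\le e^{L\Psi(c)+o(L)}\to0 .
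$$

The constraints imply $\int(x-\theta_0)p_s\,dx=1$. The Cauchy–Schwarz inequality on $[-R,R]$ now proves (B.4). ∎

For part (iii), put $\mu_k(s)=\int u^ke^{-u^2/2}s(u)\,du$. Let $\|s\|_b$ be the largest absolute B-spline coefficient of $s$.

**LEMMA B.3.** *There is a constant $C$ with the following property. If $m\ge1$ and $q\ge C^m$, then for any $t_0,\dots,t_m$ there is $s\in S_q$ with $\mu_k(s)=t_k$ for $k\le m$ and $\|s\|_b\le C^m\max_k|t_k|$.*

*Proof.* Expansion in Legendre polynomials gives a polynomial $Q$ of degree at most $m$ with $\int_{-1}^1u^kQ=t_k$ for $k\le m$. The function $h=e^{u^2/2}Q$ satisfies $\|h\|_\infty+\|h'\|_\infty\le C_1^m\max|t_k|$.

Form the spline $\sum_jh(\xi_j)b_j$, where $\xi_j$ is a fixed point in the support of the B-spline $b_j$. Its coefficients are bounded by $\|h\|_\infty$, and it is uniformly within $C_2\|h'\|_\infty/q$ of $h$. For $q\ge4C_2C_1^m$, the linear map from $(t_k)$ to the moments of this spline is within $1/2$ of the identity in the $\ell_\infty$ operator norm. Inverting that map proves the lemma. ∎

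**Proof of Theorem 4.1(iii).** Put $R=2\sqrt{\log n}$ and $m=\lceil8\log n/\log\log n\rceil$. Then $C^m=n^{o(1)}$, so Lemma B.3 applies. We work on the event that all $|X_i|\le R$, whose probability tends to one.

For a sequence $t=(t_k)$, put $f_t(x)=\omega(x)\sum_kt_kx^k/k!$. Then $p_s=f_{\mu(s)}$ and $\int f_t=\sum_jt_{2j}/(2^jj!)$. By Stirling's formula,

$$
\sum_{k>m}\frac{(k+1)R^k}{k!}+\sum_{2j>m}\frac{2j+1}{2^jj!}\le n^{-4+o(1)} .
$$

Suppose $t$ and $t'$ agree for $k\le m$, and $|t_k|+|t_k'|\le(k+1)n^{o(1)}$ for all $k$. By (B.1), for every mixture $p$ and large $n$,

$$
\sup_{|x|\le R}\frac{|f_t-f_{t'}|}{p}\le n^{-3},\qquad\Big|\int f_t-\int f_{t'}\Big|\le n^{-3}. \tag{B.6}
$$

*Step 1: a comparison spline.* The spline $\sum_jg_0(\xi_j)b_j$ is uniformly within $C/q_n$ of $g_0$. Correct its moments by Lemma B.3. This gives $g_n\in S_{q_n}$ with $\mu_k(g_n)=\mu_k(g_0)$ for $k\le m$, and with all coefficients at least $\frac12\min g_0$ for large $n$.

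The density $g_n/\int g_n$ is feasible, so (B.6) gives $\mathbb P_n\log(\hat p/p_0)\ge-O(n^{-3})$. The distributions on $[-1,1]$ form a weakly compact identifiable family, and (B.1) supplies an integrable envelope for the log-likelihood ratios. Wald's consistency theorem (van der Vaart, 1998, Theorem 5.14) therefore shows that $\hat g$ is weakly consistent.

*Step 2: the likelihood ratio.* Group the mixing distributions by rounding $\mu_0,\dots,\mu_m$ to a grid of mesh $n^{-4}$. There are $\exp\{O(\log^2n)\}$ groups. Within a group, the mixture densities have ratio $1+O(n^{-2})$ on $[-R,R]$. For one representative $p$ of each group, Markov's inequality gives $\Pr\{n\mathbb P_n\log(p/p_0)>y\}\le e^{-y}$. A union bound yields

$$
\mathbb P_n\log(\hat p/p_0)=O_p(n^{-1}\log^2n).
$$

*Step 3: the optimality conditions.* The linear functional $D(s)=\int s-\mathbb P_n(p_s/\hat p)$ is nonnegative on splines with nonnegative coefficients, because $\hat g$ maximizes the likelihood. Apply this to $g_n\pm\frac12(\min g_0)s/\|s\|_b$. We obtain $|D(s)|\le C\|s\|_bD(g_n)$ for every $s\in S_{q_n}$. By (B.6) and the inequality $1-y\le-\log y$,

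$$
D(g_n)\le\mathbb P_n\log(\hat p/p_0)+2n^{-3}=O_p(n^{-1}\log^2n).
$$

*Step 4: the mean.* The function $(x-\hat\theta_n)\hat p(x)$ has integral zero. It equals $f_t$ with $t_k=k\mu_{k-1}(\hat g)-\hat\theta_n\mu_k(\hat g)$, where the first term is zero for $k=0$, and $|t_k|\le k+1$. Lemma B.3 gives $s\in S_{q_n}$ with $\mu_k(s)=t_k$ for $k\le m$ and $\|s\|_b\le n^{o(1)}$. By (B.6),

$$
D(s)=\hat\theta_n-\bar X_n+O(n^{-3}).
$$

Step 3 now gives $\hat\theta_n-\bar X_n=O_p(n^{-1+\epsilon})$ for every $\epsilon>0$. The influence function $X-\theta_0$ equals $Y^*/I$, so $\hat\theta_n$ is efficient. ∎
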